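\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\journal{}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}[thm]{Remark}
\newdefinition{exmp}[thm]{Example}

\newcommand{\CS}{\mathfrak{C}_S}
\newcommand{\QS}{\mathfrak{Q}_S}
\newcommand{\DC}{\mathfrak{D}_{\mathfrak{C}_S}}
\newcommand{\DQ}{\mathfrak{D}_{\mathfrak{Q}_S}}
\newcommand{\Ext}{\textnormal{Ext}}

\begin{document}

\begin{frontmatter}

\title{\LARGE Extreme semilinear copulas: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Durante, Fern\'andez-S\'anchez and \'Ubeda-Flores showed that a bivariate lower semilinear copula with diagonal section $\delta$ is an extreme point of its class if, and only if, $x\delta'(x)/\delta(x)\in\{1,2\}$ almost everywhere. We give a short proof, based on one explicit midpoint decomposition that is valid for every member of the class. Their characterization of extreme lower semilinear quasi-copulas is proved in a similar way.
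\end{abstract}

\end{frontmatter}

\section{Introduction}

Copulas describe the dependence among random variables separately from their marginal laws (see, e.g., \cite{DurSem16,Nel06}). Families generated by a single function of one variable are especially convenient, since questions about the copula become questions about that function. The semilinear copulas of \cite{Dur06,DKMS08} form such a family, the generator being the diagonal section. Recent work deals with their Markov products \cite{MaiTru24}, their measures of association \cite{FLS25} and the topology of the class \cite{DFT26}.

This class is convex and compact in the uniform norm, so it is the closed convex hull of its extreme points. Recall that a point of a convex set $K$ is \emph{extreme} if it is not the midpoint of two distinct points of $K$; we write $\Ext(K)$ for the set of such points. The extreme semilinear copulas were determined by Durante, Fern\'andez-S\'anchez and \'Ubeda-Flores \cite[Theorems 2 and 3]{DFU}: they are those whose diagonal section satisfies $x\delta'(x)/\delta(x)\in\{1,2\}$ almost everywhere. Theirs is the only earlier proof known to us. Most of it is spent on splitting a diagonal that violates this condition, by means of a small perturbation built on a carefully selected set.

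Our purpose is to replace that construction by a formula, whose verification takes one inequality (Section \ref{sec:main}). We keep two ideas from \cite{DFU}: the perturbation is multiplicative, and the condition is shown to be sufficient by an averaging argument. We also borrow the textbook device of perturbing a function by its distance from the constraints, as one does with $f\pm(1-|f|)$ in the unit ball of real $L^\infty$ (for extreme Lipschitz functions, see \cite{Far94,Roy68}). That device does not apply as it stands, because $x\delta'(x)/\delta(x)$ is not affine in $\delta$, and our contribution is a perturbation for which this causes no difficulty. Section \ref{sec:quasi} gives a short proof of the corresponding theorem of \cite{DFU} for quasi-copulas.

\section{Preliminaries}

All copulas are bivariate. We write $\wedge$ and $\vee$ for minimum and maximum, and ``a.e.'' refers to the Lebesgue measure $\lambda$. A \emph{diagonal} is a function $\delta\colon[0,1]\to\mathbb{R}$ such that
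\begin{enumerate}
\item[(D1)] $\delta(0)=0$ and $\delta(1)=1$;
\item[(D2)] $\delta(x)\le x$ for every $x\in[0,1]$;
\item[(D3)] $\delta$ is non-decreasing and $2$-Lipschitz.
\end{enumerate}
Given a diagonal $\delta$, set
\begin{equation}\label{eq:semilinear}
C_\delta(u,v)=(u\wedge v)\,\frac{\delta(u\vee v)}{u\vee v},\qquad (u,v)\in[0,1]^2,
\end{equation}
where $C_\delta(0,0)=0$. The copulas of this form are called (lower) \emph{semilinear}. Following \cite{DFU}, we denote their class by $\CS$, and the set of the corresponding diagonals by $\DC$. As in \cite{DFU}, the starting point is the standard description of this set \cite[Theorem 4]{DKMS08}.

\begin{thm}\label{T:class}
A diagonal $\delta$ belongs to $\DC$ if, and only if, $\delta(x)/x$ is non-decreasing and $\delta(x)/x^2$ is non-increasing on $]0,1]$.
\end{thm}

In particular, $\DC$ is convex, and each of its elements satisfies $\delta(x)\ge x^2>0$ on $]0,1]$. Apart from Theorem \ref{T:class}, the next section uses only the fundamental theorem of calculus for Lipschitz functions.

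\section{Extreme semilinear copulas}\label{sec:main}

We work with the \emph{elasticity}
$$
p_\delta(x)=\frac{x\,\delta'(x)}{\delta(x)}.
$$
The following lemma is essentially \cite[Corollary 5]{DKMS08}. We prove it in a form that does not presuppose (D2) or (D3), so that these conditions need not be checked again.

\begin{lem}\label{L:elasticity}
Let $\delta\colon[0,1]\to\mathbb{R}$ be a Lipschitz function that satisfies \textnormal{(D1)} and is positive on $]0,1]$. Then $p_\delta$ determines $\delta$. Moreover, $\delta\in\DC$ if, and only if, $1\le p_\delta\le2$ a.e.
\end{lem}

\begin{proof}
For $0<x\le 1$ the function $\ln\delta$ is Lipschitz on $[x,1]$, whence
$$
\ln\frac{\delta(x)}{x^k}=\int_x^1\frac{k-p_\delta(t)}{t}\,dt,\qquad k=0,1,2.
$$
The case $k=0$ gives the first claim. The cases $k=1,2$ show that the two monotonicity conditions of Theorem \ref{T:class} amount to $1\le p_\delta\le 2$ a.e. When they hold, $\delta$ is automatically a diagonal: $\delta(x)/x\le\delta(1)=1$ gives (D2), and then $\delta'(x)=p_\delta(x)\,\delta(x)/x\in[0,2]$ a.e.\ gives (D3).
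\end{proof}

We can now prove the characterization \cite[Theorems 2 and 3]{DFU}.

\begin{thm}\label{T:main}
For $\delta\in\DC$, the following statements are equivalent:
\begin{enumerate}
\item[\textnormal{(a)}] $C_\delta\in\Ext(\CS)$;
\item[\textnormal{(b)}] $\delta\in\Ext(\DC)$;
\item[\textnormal{(c)}] $\displaystyle\lambda\left(\left\{x\in\,]0,1]\colon \delta'(x)\text{ exists and }\frac1x<\frac{\delta'(x)}{\delta(x)}<\frac2x\right\}\right)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:semilinear} and the identity $C_\delta(x,x)=\delta(x)$, the map $\delta\mapsto C_\delta$ is an affine bijection of $\DC$ onto $\CS$. Hence (a) and (b) are equivalent. By Lemma \ref{L:elasticity}, (c) says that $p_\delta\in\{1,2\}$ a.e.

\smallskip
(b)$\Rightarrow$(c). Let $h=(p_\delta-1)\wedge(2-p_\delta)$ be the distance from $p_\delta$ to $\{1,2\}$, and put
\begin{equation}\label{eq:split}
g(x)=\int_x^1h(t)\,dt,\qquad \delta_\pm=(1\pm g)\,\delta.
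\end{equation}
Since $0\le h\le1$ a.e., we have $0\le g(x)\le 1-x$, and so $1\pm g(x)\ge x$. Thus the functions $\delta_\pm$ are Lipschitz, satisfy (D1) and are positive on $]0,1]$. By the product rule,
\begin{equation}\label{eq:key}
\left|p_{\delta_\pm}(x)-p_\delta(x)\right|=\frac{x\,h(x)}{1\pm g(x)}\le h(x)\qquad\text{a.e.}
\end{equation}
Therefore $1\le p_{\delta_\pm}\le2$ a.e., and $\delta_\pm\in\DC$ by Lemma \ref{L:elasticity}. As $\delta=(\delta_++\delta_-)/2$ is extreme, $g=0$ on $]0,1]$. Hence $h=0$ a.e., which is (c).

\smallskip
(c)$\Rightarrow$(b). Let $\delta=(\delta_1+\delta_2)/2$ with $\delta_1,\delta_2\in\DC$. Then
$$
p_\delta=\frac{\delta_1}{\delta_1+\delta_2}\,p_{\delta_1}+\frac{\delta_2}{\delta_1+\delta_2}\,p_{\delta_2}\qquad\text{a.e.}
$$
This expresses an endpoint of $[1,2]$ as an average, with positive weights, of two points of $[1,2]$. So $p_{\delta_1}=p_{\delta_2}$ a.e., and $\delta_1=\delta_2$ by Lemma \ref{L:elasticity}.
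\end{proof}

Extremality was not used to show that $\delta_\pm\in\DC$. Formula \eqref{eq:split} therefore exhibits every non-extreme semilinear copula as the midpoint of two distinct ones.

\begin{exmp}
The Cuadras--Aug\'e copula with diagonal section $\delta(x)=x^a$, where $1<a<2$, has $p_\delta=a$. It is the midpoint of the semilinear copulas with diagonal sections
$$
\delta_\pm(x)=x^a\bigl(1\pm c\,(1-x)\bigr),\qquad c=(a-1)\wedge(2-a).
$$
\end{exmp}

\begin{rem}
The perturbations used in \cite{DFU} are $\delta e^F$ and $\delta(2-e^F)$. To build $F$, one finds a set of positive measure, away from $0$ and $1$, on which four strict inequalities hold with a uniform margin. One then takes two subsets of equal measure, chooses a small amplitude, and verifies the diagonal axioms and the monotonicity conditions for each perturbation in turn.

Three observations remove these steps. First, (D2) and (D3) follow from the bounds on the elasticity. Second, $g$ has to vanish only at $1$, so there is nothing to balance. Third, the factor $x$ in \eqref{eq:key} compensates for the denominator $1\pm g(x)$, so neither a uniform margin nor a small parameter is needed.
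\end{rem}

\begin{rem}
Condition (c) also appears in \cite[Corollary 3.3]{FLS25}, where it is shown to hold exactly when Chatterjee's rank correlation and Kendall's tau of the semilinear copula $C_\delta$ are equal. These two coefficients thus agree on $\Ext(\CS)$ and nowhere else in $\CS$.
\end{rem}

\section{Extreme semilinear quasi-copulas}\label{sec:quasi}

A \emph{quasi-copula} is a function on $[0,1]^2$ that has the boundary values of a copula and is non-decreasing and $1$-Lipschitz in each variable. Let $\QS$ be the class of quasi-copulas of the form \eqref{eq:semilinear}, and let $\DQ$ be the set of their diagonal sections.

Write $\varphi_\delta(x)=\delta(x)/x$ for $x\in\,]0,1]$. Since $C_\delta$ is symmetric and equals $v\,\varphi_\delta(u)$ for $v\le u$, a diagonal $\delta$ belongs to $\DQ$ exactly when
\begin{equation}\label{eq:qc}
0\le\varphi_\delta(y)-\varphi_\delta(x)\le\frac{y-x}{x},\qquad 0<x<y\le1
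\end{equation}
(see also \cite{DKMS08}). It follows that $\delta\mapsto\varphi_\delta$ is an affine bijection of $\DQ$ onto the convex set $K$ of all locally Lipschitz functions $\varphi$ on $]0,1]$ such that
$$
\varphi\ge0,\qquad\varphi(1)=1,\qquad 0\le\varphi'(x)\le\frac1x\quad\text{a.e.}
$$
Indeed, if $\delta\in\DQ$, then \eqref{eq:qc} gives $\varphi_\delta\in K$. Conversely, let $\varphi\in K$ and put $\delta(x)=x\varphi(x)$, $\delta(0)=0$. Then $0\le\delta(x)\le x$ and $\delta'(x)=\varphi(x)+x\varphi'(x)\in[0,2]$ a.e., so $\delta$ is a diagonal. Integrating the bounds on $\varphi'$ over $[x,y]$ gives \eqref{eq:qc}.

The next result is the characterization obtained in \cite[Section 6]{DFU}. Here an additive perturbation suffices, provided that it respects the constraint $\varphi\ge0$.

\begin{thm}\label{T:quasi}
For $\delta\in\DQ$, the following statements are equivalent:
\begin{enumerate}
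\item[\textnormal{(a)}] $C_\delta\in\Ext(\QS)$;
\item[\textnormal{(b)}] $\delta\in\Ext(\DQ)$;
\item[\textnormal{(c)}] $\varphi_\delta'(x)\in\{0,1/x\}$ for a.e.\ $x\in\,]0,1]$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\varphi=\varphi_\delta$. Affine bijections preserve extreme points, so both (a) and (b) mean that $\varphi\in\Ext(K)$.

Suppose that $\varphi\in\Ext(K)$. Let $h(x)=\varphi'(x)\wedge\bigl(1/x-\varphi'(x)\bigr)$. Then $h\ge0$ a.e.\ and $\int_0^xh(t)\,dt\le\varphi(x)-\varphi(0^+)\le\varphi(x)$. Hence the function
$$
g(x)=\left(\int_0^xh(t)\,dt\right)\wedge\left(\int_x^1h(t)\,dt\right)
$$
satisfies $0\le g\le\varphi$ and $g(1)=0$. Moreover, $|g(y)-g(x)|\le\int_x^yh(t)\,dt$ for $x<y$, so $g$ is locally Lipschitz on $]0,1]$ and $|g'|\le h$ a.e. Thus $\varphi\pm g\in K$, and extremality forces $g=0$. Since the maximum of $g$ is $\frac12\int_0^1h(t)\,dt$, we obtain $h=0$ a.e., which is (c).

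Conversely, assume (c) and let $\varphi=(\varphi_1+\varphi_2)/2$ with $\varphi_1,\varphi_2\in K$. For a.e.\ $x$, the numbers $\varphi_1'(x)$ and $\varphi_2'(x)$ lie in $[0,1/x]$ and their mean is an endpoint of this interval, so they are equal. As $\varphi_1(1)=\varphi_2(1)$, we get $\varphi_1=\varphi_2$.
\end{proof}

\section{Conclusions}

The characterizations of extreme lower semilinear copulas and quasi-copulas given in \cite{DFU} follow from the same principle. Each class is described by a two-sided bound on a derivative, together with positivity and boundary conditions. Integrating the distance to the nearer bound yields an explicit midpoint decomposition, and this decomposition is trivial exactly at the extreme points.

\end{document}
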